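\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{exm}{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}

\title{The exact uniform rate of local Fr\'echet regression\\
without uniqueness or curvature conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textsf{ABSTRACT}\end{center}
\noindent Known uniform rates for local Fr\'echet regression assume that the conditional Fr\'echet mean is unique at all times and that the objective grows like a prescribed power around it. We remove both assumptions for almost every model in every compact doubling metric space. Here ``almost every'' refers to the weights of an arbitrarily small contamination of an arbitrary smooth model. On compact Riemannian manifolds and on all compact subsets of Euclidean space, with random weights and $m$ observations, the sup-norm error of the local linear estimator is at most a constant times the largest jump of the target plus $O_P(m^{-1/5})$. Its graph converges in Hausdorff distance at the rate $m^{-1/5}$. For smoothness $s\ge2$ the rate is $m^{-s/(4s+2)}$, with no logarithmic factor. A matching lower bound shows that no estimator does better over this class of spaces, even when the target is unique, so the Euclidean uniform rate is unattainable. We also prove that in these spaces uniqueness at all times almost always forces growth of every order larger than three, uniformly in time, and that three cannot be lowered.

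\medskip
\noindent KEY WORDS: Random objects, Set-valued trajectories, Minimax rates, Smeariness, Smoothed analysis, Hausdorff distance.

\section{Introduction}

When responses lie in a metric space $(\M,d)$, the regression function is replaced by the trajectory $\nu(t)$ of minimizers of $L(\cdot,t)$, the conditional expected squared distance to the response at time $t$. \citet{pm} estimate it by minimizing a local linear estimate of $L$, and \citet{sch22} treats local polynomials of any degree. Locating extrema or aligning trajectories requires control of the error at all times simultaneously.

The basic result of this kind is Theorem~1 of \citet{cm}. It assumes that $\nu(t)$ is unique and well separated, that
\begin{equation}\label{eq:growth}
L(z,t)-L(\nu(t),t)\ge c\,d(z,\nu(t))^{\beta}
\end{equation}
near $\nu(t)$, uniformly in $t$, with $\beta=\beta_1$, and that a smoothed objective has the same properties with an exponent $\beta_2$. The uniform error is then $O_P(m^{-1/(\beta_1+2\beta_2-3+\varepsilon)})$. The best bounds known to us are those of \citet{ij} and \citet{im}, who allow predictors on manifolds. For a one-dimensional predictor and $\beta_1=\beta_2=\beta$, Theorem~3.2 of \citet{im} gives $(\log m/m)^{2/[5(\beta-1)]}$. At $\beta=2$ this is the optimal Euclidean rate \citep{stone}.

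These papers all assume uniqueness and curvature. For the population objective both hold in Hadamard spaces \citep{sturm}. Elsewhere they are conditions on the unknown distribution, and they can fail. Means on spheres can be smeary \citep{eh}, unique extrinsic means can have logarithmic convergence rates \citep{sch19}, and nearby laws with several means obstruct estimation \citep{heh}; see also \citet{hl}. A trajectory faces a further difficulty. If two distant local minima exchange their order as $t$ varies, it jumps, and small changes of the model do not remove the jump.

We determine what uniform rate holds when both assumptions are dropped. We take any model that is smooth in $t$ and add small masses $\theta_i$ at fixed landmarks $y_i\in\M$. For almost every $\theta$, the usual estimator converges uniformly at a polynomial rate, up to a multiple of the largest jump, and its graph converges at the same rate regardless of jumps. This holds in every compact doubling space. For manifolds and subsets of Euclidean space the exponent does not depend on the dimension and is half the Euclidean exponent. We prove that this loss is unavoidable.

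Generic uniqueness and growth for a single minimization problem have been studied by, among others, \citet{am}, \citet{dil} and \citet{cox}. Such statements give information at almost every time, whereas the sup-norm error is determined by the remaining times. Our notion of ``almost every'' is modelled on prevalence \citep{hsy} and smoothed analysis \citep{st}. Bounding the probability of a near tie through a threshold for a random weight goes back to the isolating lemma of \citet{mvv}; see also \citet{bv}. Shifts of exponential perturbations were used for related purposes by \citet{kv} and \citet{mpx}. The main new step is Lemma~\ref{lem:tie}. Near ties along a trajectory may be common, but the lemma shows that it is rare to have one in a whole time window unless the trajectory actually jumps.

Section~\ref{sec:fixed} gives the result for fixed targets. Section~\ref{sec:random} gives a finite-sample bound without logarithms for random targets, and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:ext} applies the results to locating extrema. All proofs are in the Supplementary Material.

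\section{Uniform Rates of Convergence for Almost Every Model}\label{sec:fixed}

Throughout, $(\M,d)$ is compact with diameter at most one, $B(x,r)$ is a closed ball, and $\T=[0,1]$. We observe independent copies $(U_j,V_j)$, $j=1,\dots,m$, of a pair $(U,V)\in\T\times\M$. With $P_t$ the law of $V$ given $U=t$, put
\[
L(z,t)=\int d^2(v,z)\,P_t(dv),\qquad \nu(t)=\argmin_{z\in\M}L(z,t),\qquad J=\sup_{t\in\T}\diam\nu(t).
\]
The target $\nu(t)$ is a nonempty compact set. We call $J$ its largest jump. Uniqueness at all times means $J=0$.

Fix $s\ge2$, and let $\ell=\lceil s\rceil-1$ and $\Phi(w)=(1,w,\dots,w^\ell)^\top$. For a kernel $K$ and a bandwidth $b$, write $w_j=(U_j-t)/b$ and
\[
\wh S(t)=\frac1{mb}\sum_{j=1}^mK(w_j)\Phi(w_j)\Phi(w_j)^\top,\quad
\wh L(z,t)=\frac1{mb}\sum_{j=1}^m\Phi(0)^\top\wh S(t)^{-1}\Phi(w_j)K(w_j)\,d^2(V_j,z).
\]
The estimator $\wh\nu(t)$ is any minimizer of $\wh L(\cdot,t)$, and is arbitrary if $\wh S(t)$ is singular. For $s=2$ it is the estimator studied by \citet{cm}. Probabilities are outer probabilities if the selection is not measurable. We use the sup-norm loss
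\[
D_\infty(\wh\nu,\nu)=\sup_{t\in\T}\max_{z\in\nu(t)}d(\wh\nu(t),z),
\]
and the Hausdorff distance $D_H(\wh\nu,\nu)$ between the graphs $\{(t,\wh\nu(t)):t\in\T\}$ and $\{(t,z):t\in\T,\ z\in\nu(t)\}$ in the metric $\max\{|t-t'|,d(z,z')\}$. Clearly $D_H\le D_\infty$, and every estimator has $D_\infty\ge J/2$.

The assumptions involve a constant $A\ge1$.
\begin{enumerate}
\item[(K)] $K$ is a symmetric Lipschitz probability density, and $\int\{|w|^{\ell+s}K(w)+|w|^{2\ell+1/2}|K'(w)|\}\,dw<\infty$.
\item[(S)] $U$ has a density with values in $[A^{-1},A]$ on $\T$. For all $z,z'\in\M$, the function $\gamma=L(z,\cdot)-L(z',\cdot)$ is $\ell$ times differentiable, with
\[
|\gamma'(t)|\le A\,d(z,z'),\qquad|\gamma^{(\ell)}(t)-\gamma^{(\ell)}(t')|\le A\,d(z,z')|t-t'|^{s-\ell}.
\]
\item[(M1)] Every ball of radius $2r$ is covered by at most $A$ balls of radius $r$.
\item[(M2)] There are finitely or countably many landmarks $y_i\in\M$, summable scales $\sigma_i>0$, an integer $k\ge0$ and a number $q\ge0$ with the following property. For all $x\in\M$ and $\rho\in(0,1]$ there is a finitely supported vector $v$, with $v_i\ge0$ for $i>k$ and $\sum_i|v_i|/\sigma_i\le A\rho^{-q}$, such that a function of the form $\psi_{x,\rho}=\mathrm{const}+\sum_iv_id^2(y_i,\cdot)$ satisfies
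\begin{equation}\label{eq:bump}
\rho^2+d^2(x,z)\le\psi_{x,\rho}(z)\le A\{\rho^2+d^2(x,z)\}\quad\text{for all }z\in\M.
\end{equation}
\end{enumerate}
For $s=2$, (K) and (S) follow from conditions (K0) and (R0) of \citet{cm}. Indeed, under (R0) the density of $P_t$ with respect to the law of $V$ has two uniformly bounded derivatives in $t$. The doubling condition (M1) replaces their entropy condition (R2), which refers to a unique trajectory. Nothing replaces their uniqueness condition (R1) or their curvature condition (R3). Condition (M2) concerns the space alone. As the examples show, it can always be met under (M1) by enlarging $A$, so its role is to define $q$.

\begin{exm}\label{ex:euc}
Every compact subset of a Euclidean space satisfies (M1) and (M2) with $q=0$ and finitely many landmarks. This covers extrinsic means and, with the Frobenius metric, correlation matrices of bounded rank and graph Laplacians of networks with bounded weights and a bounded number of edges.
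\end{exm}
\begin{exm}\label{ex:man}
Every compact connected Riemannian manifold without boundary, with its geodesic distance, satisfies (M1) and (M2) with $q=0$ and finitely many landmarks.
\end{exm}
\begin{exm}\label{ex:gen}
Every space satisfying (M1) satisfies (M2) for each $q$ larger than its upper box dimension.
\end{exm}

Let $P^0$ be any model satisfying (S), called the base model. For $\theta$ in $\Theta=\{\theta:\theta_i\ge0,\ |\theta|=\sum_i\theta_i\le1\}$, let $P^\theta$ have the same design and the conditional laws
\begin{equation}\label{eq:model}
P^\theta_t=\frac{P^0_t+\sum_i\theta_i\delta_{y_i}}{1+|\theta|}.
\end{equation}
Then $P^\theta$ also satisfies (S). We write $L_\theta$, $\nu_\theta$ and $J_\theta$ for the associated quantities. The data come from $P^\theta$ and the target is $\nu_\theta$. The estimator uses neither $\theta$ nor the landmarks.

Let $\Pi$ be the product measure under which $\theta_i$ is Laplace with scale $\sigma_i$ for $i\le k$ and exponential with mean $\sigma_i$ for $i>k$. It gives positive mass to $\{\theta\in\Theta:|\theta|\le\varepsilon\}$ for every $\varepsilon>0$. With finitely many landmarks, its null sets in $\Theta$ are the Lebesgue null sets. We take
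\begin{equation}\label{eq:bw}
A^{-1}\le b\,m^{1/(2s+1)}\le A,\qquad r_m=m^{-s/(4s+2)}.
\end{equation}
Unless indicated otherwise, constants $C$ depend only on $A$, $s$, $q$ and $K$.

\begin{thm}\label{thm:fixed}
Assume (K), (M1), (M2) and \eqref{eq:bw}, and let $P^0$ satisfy (S). For $\Pi$-almost every $\theta\in\Theta$ the following statements hold.
\begin{enumerate}
\item[(a)] With $\varepsilon_m=(r_m\log^{3/2}m)^{1/(1+q)}$, almost surely under $P^\theta$,
\[
D_\infty(\wh\nu,\nu_\theta)\le CJ_\theta+O(\varepsilon_m),\qquad D_H(\wh\nu,\nu_\theta)=O(\varepsilon_m).
\]
\item[(b)] If $J_\theta=0$, there is $c_\theta>0$ such that, for all $t\in\T$ and all $z$ with $r=d(z,\nu_\theta(t))>0$,
\[
L_\theta(z,t)-L_\theta(\nu_\theta(t),t)\ge c_\theta\,\frac{r^{3+2q}}{\log^2(2/r)}.
\]
\end{enumerate}
\end{thm}

In Examples~\ref{ex:euc} and~\ref{ex:man}, uniqueness therefore almost always implies \eqref{eq:growth} for every $\beta>3$, and the local linear estimator has sup-norm error $O(m^{-1/5}\log^{3/2}m)$. Uniqueness itself is not generic. If $\M=\{0,1\}$ and $P^0_t(\{1\})=t$, then $J_\theta=1$ for every $\theta\in\Theta$. Part (a) still gives a rate for the graph.

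When a curvature condition does hold, the same stochastic bound gives the familiar rate. We record this only for comparison, since for $s=2$ the order is that of \citet{im}.

\begin{prop}\label{prop:known}
Assume (K), (S), (M1), $b\to0$ and $mb/\log m\to\infty$. If $J=0$ and \eqref{eq:growth} holds for all $z,t$ with some $\beta>1$, then $D_\infty(\wh\nu,\nu)=O(\{b^s+\sqrt{\log m/(mb)}\}^{1/(\beta-1)})$ almost surely.
\end{prop}

\section{Recovering Random Trajectories}\label{sec:random}

Now let the target be random. We draw $\theta$ from a probability measure $\pi$ on $\Theta$ with $\pi\le A\,\Pi$, and then draw the sample from $P^\theta$. With finitely many landmarks, any bounded Lebesgue density on $\Theta$ is allowed once $A$ is large enough. The logarithms in Theorem~\ref{thm:fixed} disappear, and the bound is uniform over base models.

\begin{thm}\label{thm:random}
Under the assumptions of Theorem~\ref{thm:fixed}, for all $m$ and all $r>0$,
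\[
P\bigl(D_\infty(\wh\nu,\nu_\theta)>CJ_\theta+r\bigr)+P\bigl(D_H(\wh\nu,\nu_\theta)>r\bigr)\le\frac{C\,r_m}{r^{1+q}}.
\]
In particular, for $q=0$ and $s=2$,
\[
D_\infty(\wh\nu,\nu_\theta)\le CJ_\theta+O_P(m^{-1/5}),\qquad D_H(\wh\nu,\nu_\theta)=O_P(m^{-1/5}).
\]
\end{thm}

\section{Optimality of the Rates}\label{sec:lower}

The rate $r_m$ is only the square root of the pointwise Euclidean rate. We show that this is due neither to the estimator nor to the particular contamination \eqref{eq:model}.

A \emph{perforated square} is obtained from $[-1,1]^2$ by deleting at most countably many disjoint open discs contained in $[-1/2,1/2]^2$. It carries the Euclidean metric; we ignore the fixed rescaling to diameter one. All these spaces satisfy (M1) and (M2) with $q=0$, three corners as landmarks, and a common constant.

A \emph{contamination scheme} is any random pair $(\epsilon,(Q_t)_{t\in\T})$, where $\epsilon\in[0,1]$ and $Q$ is a Markov kernel from $\T$ to $\M$. It replaces $P_t^0$ by $(1-\epsilon)P_t^0+\epsilon Q_t$. Let $p_0$ be the probability that $\epsilon\le1/20$ and the Euclidean mean of $Q_t$ is a $1$-Lipschitz function of $t$. The scheme of Section~\ref{sec:random}, with $\pi$ uniform, has $p_0>0$. Let $\mathcal P$ be the class of base models that satisfy (S) with a sufficiently large $A=A(s)$. Below, $\nu$ and $J$ refer to the contaminated model.

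\begin{thm}\label{thm:lower}
There are $c>0$ and $m_0$, depending only on $s$, with the following properties.
\begin{enumerate}
\item[(a)] For each $m\ge m_0$ there is a perforated square on which, for every contamination scheme,
\[
\inf_{\widetilde\nu}\sup_{P^0\in\mathcal P}P\bigl(J=0,\ D_H(\widetilde\nu,\nu)\ge c\,r_m\bigr)\ge c\,p_0,
\]
where the infimum is over all estimators.
\item[(b)] There is one perforated square $\M_*$ on which this holds for all $m\ge m_0$, with $r_m/\log m$ in place of $r_m$.
\item[(c)] On $\M_*$, for every scheme there is $P^0\in\mathcal P$ such that, with probability at least $c\,p_0$, $J=0$ and \eqref{eq:growth} fails for every $\beta<3$.
\end{enumerate}
\end{thm}

Since $D_H\le D_\infty$, both bounds in Theorem~\ref{thm:random} have the exact minimax order over spaces with $q=0$, and the exponent three in Theorem~\ref{thm:fixed}(b) is sharp. The construction explains the square root. A curve crossing a field of holes of size $r$ meets about $1/r$ of them, so it typically passes within distance of order $r^2$ of some centre. An error of order $r^2$ then sends its projection around the wrong side of that hole.

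Particular spaces, such as convex sets, admit faster rates. We make no claim of optimality for a given manifold or for $q>0$. The one-dimensional Wasserstein space considered by \citet{cm} is not doubling and is not covered here; there \eqref{eq:growth} holds automatically with $\beta=2$.

\section{Locating Extrema of Trajectories with Jumps}\label{sec:ext}

Let $\Gamma:\M\to\mathbb R$ be Lipschitz and put $\Lambda(t)=\min_{z\in\nu_\theta(t)}\Gamma(z)$. Let $\wh t_{\min}$ minimize $\Gamma(\wh\nu(t))$ up to an error $1/m$. The next result is a counterpart of Corollary~1 of \citet{cm} in which the minimum may occur at a jump.

\begin{cor}\label{cor:ext}
In the setting of Theorem~\ref{thm:random}, fix $\alpha\ge1$. Suppose that for $\pi$-almost every $\theta$ there are $t_{\min}$ and $c_\theta>0$ with $\Lambda(t)-\Lambda(t_{\min})\ge c_\theta|t-t_{\min}|^\alpha$ on $\T$. Then $|\wh t_{\min}-t_{\min}|=O_P(r_m^{1/[\alpha(1+q)]})$.
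\end{cor}

\clearpage
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelem}{S.\arabic{lem}}
\section*{Supplementary Material: Proofs}

For $\rho\in(0,1]$, let $\N_\rho$ be a maximal $\rho$-separated subset of $\M$. Every point lies within distance $\rho$ of $\N_\rho$. By (M1), a ball of radius $\kappa\rho$ with $\kappa\ge1$ contains at most $C\kappa^C$ points of any $\rho$-separated set. When $x$ and $\rho$ are given, we write $u(z)=\rho^2+d^2(x,z)$. Note that $d(x,z)\le u(z)/(2\rho)$.

\subsection{Verification of the Examples}

In Examples~\ref{ex:euc} and~\ref{ex:man}, (M1) is standard. There we take $\sigma_i=1$ and let $k$ be the number of landmarks.

\emph{Example~\ref{ex:euc}.} Choose landmarks in $\M$ that form an affine basis of its affine hull. Each $x\in\M$ equals $\sum_iv_iy_i$, where $\sum_iv_i=1$ and $v$ is bounded uniformly in $x$. Then $\sum_iv_i\|y_i-z\|^2-\|x-z\|^2$ does not depend on $z$, so we may take $\psi_{x,\rho}=u$.

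\emph{Example~\ref{ex:man}.} Choose $a>0$ so small that $4a$ is below the injectivity radius and, for every $y$, the Hessian of $d^2(y,\cdot)$ has eigenvalues in $[1,3]$ on $B(y,4a)$. Let the landmarks form an $a/4$-net, and fix $x$.

We claim that $0$ lies in the convex hull of $\{\exp_x^{-1}y_i:y_i\in B(x,a)\}$. Otherwise some unit vector $w$ has negative inner product with all these vectors. Each corresponding $d^2(y_i,\cdot)$ then has positive derivative at $x$ in the direction $w$, so $d^2(y_i,\exp_x(aw/2))\ge a^2/8$. But some landmark lies within $a/4$ of $\exp_x(aw/2)$, and it belongs to $B(x,a)$. This is a contradiction.

Hence a convex combination $f$ of the functions $d^2(y_i,\cdot)$ with $y_i\in B(x,a)$ has zero gradient at $x$. Put $r=d(x,z)$. For $r\le3a$, the Hessian bounds give $r^2/2\le f(z)-f(x)\le3r^2/2$. For $r\ge3a$,
\[
r^2/3\le(r-a)^2-a^2\le f(z)-f(x)\le(r+a)^2\le2r^2.
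\]
Take $\psi_{x,\rho}=\rho^2+3\{f-f(x)\}$.

\emph{Example~\ref{ex:gen}.} List the points of $\N_{2^{-j}}$, $j\ge0$, allowing repetitions, and give those of level $j$ the scale $2^{-jq}$. The scales are summable because $q$ exceeds the upper box dimension. Let $k=0$. Given $x$ and $\rho$, choose $j$ with $2^{-j}\le\rho<2^{1-j}$ and a landmark $y$ of level $j$ with $d(x,y)\le\rho$. Then $\psi_{x,\rho}=3\rho^2+2d^2(y,\cdot)$ lies between $u$ and $7u$, and $\sum_i|v_i|/\sigma_i\le2^{q+1}\rho^{-q}$. \qed

\subsection{A Local Bound for the Estimated Objective}

Put $\Delta=\wh L-L$. For $x\in\M$, $\rho\in(0,1]$ and an interval $I\subset\T$, define
\[
Z=Z(x,\rho,I)=\sup_{t\in I}\sup_{z\in\M}\frac{\rho\,|\Delta(z,t)-\Delta(x,t)|}{u(z)}.
\]
Then
\begin{equation}\label{eq:incr}
|\Delta(z,t)-\Delta(z',t)|\le(Z/\rho)\{u(z)+u(z')\},\qquad t\in I.
\end{equation}

\begin{lem}\label{lem:stoch}
Assume (K), (S) and (M1), and let $b\le1/C$ and $mb\ge2$. There is an event $\Omega$, depending only on the $U_j$, on which all $\wh S(t)$ are invertible, such that $P(\Omega^c)\le Cb^{-1}e^{-mb/C}$ and, whenever $|I|\le b$ and $\xi\ge0$,
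\[
P\bigl(\Omega,\ Z(x,\rho,I)>C\{b^s+\xi(mb)^{-1/2}\}\bigr)\le Ce^{-\xi^2}.
\]
\end{lem}

\begin{proof}
Let $g_z=d^2(\cdot,z)-d^2(\cdot,x)$, so that $g_x=0$ and $|g_z-g_{z'}|\le2d(z,z')$. The functions in $\mathcal G=\{1\}\cup\{\rho g_z/u(z):z\in\M\}$ are bounded by one. With $K_l(w)=w^lK(w)$, define
\[
\wh\kappa_l(g,t)=\frac1{mb}\sum_jK_l(w_j)g(V_j),\qquad
W=\max_{l\le2\ell}\sup_{t\in I}\sup_{g\in\mathcal G}|\wh\kappa_l(g,t)-\E\wh\kappa_l(g,t)|.
\]

\emph{Step 1: moments of $W$.} We use symmetrization, L\'evy's inequality and the sub-Gaussian entropy bound \citep[Lemma~2.3.1, Proposition~A.1.2 and Corollary~2.2.5]{vw}. For any $N$ fixed responses and independent random signs $\epsilon_j$, the process $z\mapsto\sum_j\epsilon_jg_z(V_j)$ is sub-Gaussian for the metric $2\sqrt N\,d$. By (M1) and the entropy bound, the supremum of its absolute value over $B(x,2^i\rho)$ has $L^p$ norm at most $C\sqrt{pN}\,2^i\rho$ for $p\ge2$. We have $\rho/u\le1/\rho$ everywhere, and $\rho/u\le4^{1-i}/\rho$ outside $B(x,2^{i-1}\rho)$. Summing over $i\ge0$ gives
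\begin{equation}\label{eq:rad}
\Bigl\|\sup_{g\in\mathcal G}\Bigl|\sum_{j\le N}\epsilon_jg(V_j)\Bigr|\Bigr\|_p\le C\sqrt{pN}.
\end{equation}

For an interval $I'$, let $Y(I')$ be the supremum of $|\sum_j\{1_H(U_j)g(V_j)-\E1_H(U)g(V)\}|$ over $g\in\mathcal G$ and intervals $H\subset I'$. Symmetrize, condition on the data, and order the $N$ observations with $U_j\in I'$ by time. Each sum over $H$ is a difference of two partial sums. By L\'evy's inequality, the $p$th moment of the largest partial sum is at most twice that of the full sum. Also $\E e^N\le e^{2Am|I'|}$, so $\|N\|_{p/2}\le C(m|I'|+p)$. With \eqref{eq:rad}, this yields $\|Y(I')\|_p\le C\sqrt{p(m|I'|+p)}$.

By (K), for $l\le2\ell$ we have $\int(1+|w|)^{1/2}|K_l'(w)|\,dw<\infty$, and $K_l$ vanishes at infinity. Hence
\[
K_l(a)=-\int_0^\infty K_l'(w)1\{0\le a\le w\}\,dw+\int_{-\infty}^0K_l'(w)1\{w\le a<0\}\,dw.
\]
It follows that $mbW\le\sum_l\int|K_l'(w)|\,Y(I_w)\,dw$, where $I_w$ is the closed $b|w|$-neighbourhood of $I$. Minkowski's inequality gives $\|W\|_p\le C\sqrt{p/(mb)}$ for $2\le p\le mb$. Markov's inequality with $p=\xi^2$ then gives
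\begin{equation}\label{eq:W}
P\bigl(W>C\xi(mb)^{-1/2}\bigr)\le Ce^{-\xi^2},\qquad0\le\xi^2\le mb.
\end{equation}

\emph{Step 2: from $W$ to $Z$.} Let $S=\E\wh S$. The set $\{w:t+bw\in\T\}$ contains $[0,1/(2b)]$ or its reflection. So for small $b$ the eigenvalues of $S(t)$ lie in a fixed interval $[c,C]$ with $c>0$. Put $\Omega=\{\sup_t\|\wh S(t)-S(t)\|\le c/2\}$. The entries of $\wh S$ are the $\wh\kappa_l(1,t)$. Applying \eqref{eq:W} on $\lceil1/b\rceil$ intervals, with $\xi^2$ a small multiple of $mb$, proves the bound on $P(\Omega^c)$.

Let $\wh\kappa=(\wh\kappa_l(g_z,t))_{l\le\ell}$ and $\gamma=L(z,\cdot)-L(x,\cdot)$. Then $\wh L(z,t)-\wh L(x,t)=\Phi(0)^\top\wh S^{-1}\wh\kappa$. By (S),
\[
\gamma(t+bw)=\Phi(w)^\top a+O(b^s|w|^sd(x,z))
\]
for a vector $a$ whose first entry is $\gamma(t)$. Therefore $\E\wh\kappa=Sa+O(b^sd(x,z))$, and $\Phi(0)^\top S^{-1}\E\wh\kappa=\gamma(t)+O(b^sd(x,z))$. Since $\|\E\wh\kappa\|\le Cd(x,z)$, on $\Omega$ we obtain
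\[
|\Delta(z,t)-\Delta(x,t)|\le C\{(b^s+\|\wh S-S\|)\,d(x,z)+\|\wh\kappa-\E\wh\kappa\|\}.
\]
Thus $Z\le C(b^s+W)$, and \eqref{eq:W} proves the claim for $\xi^2\le mb$. Finally, $\|\wh\kappa\|\le Cd(x,z)\operatorname{tr}\wh S$, so $Z\le C$ on $\Omega$. This covers $\xi^2>mb$.
\end{proof}

Suppose that $b\to0$ and $mb/\log m\to\infty$, and fix $\kappa>0$. Take $\xi^2$ to be a large multiple of $\log m$. A union bound over polynomially many triples $(x,\rho,I)$ and the Borel--Cantelli lemma show that, almost surely for large $m$, the event $\Omega$ holds and
\begin{equation}\label{eq:as}
Z(x,\rho,\T)\le C_\kappa\bigl\{b^s+\sqrt{\log m/(mb)}\bigr\}\quad\text{for all }\rho=2^{-j}\in[m^{-\kappa},1],\ x\in\N_\rho.
\end{equation}

\subsection{Near Ties Along a Trajectory}

For every absolutely summable real sequence $\theta$, define
\[
F_\theta(z,t)=L_0(z,t)+\sum_i\theta_id^2(y_i,z).
\]
Let $\nu_\theta(t)$ be its set of minimizers in $z$, and let $J_\theta=\sup_t\diam\nu_\theta(t)$. On $\Theta$ we have $F_\theta=(1+|\theta|)L_\theta$, so this extends the earlier notation. The differences $F_\theta(z,t)-F_\theta(z',t)$ are jointly continuous. Hence $\{(\theta,t,z):z\in\nu_\theta(t)\}$ is closed and $J_\theta$ is upper semicontinuous. The sets defined below are therefore Borel.

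If $w$ is finitely supported and $w_i\ge0$ for $i>k$, comparing densities coordinate by coordinate gives
\begin{equation}\label{eq:shift}
\Pi(E)\le\exp\Bigl(\sum_i|w_i|/\sigma_i\Bigr)\,\Pi(E+w)
\end{equation}
for every Borel set $E$.

Fix $x$ and $\rho$, and let $\psi=\psi_{x,\rho}$ have coefficient vector $v$. For nonempty compact sets $X,X'$ with $\min_{X'}u\ge2A\max_Xu$, define the threshold
\[
G_{X,X'}(\theta,t)=\min_{z\in X}\max_{z'\in X'}\frac{F_\theta(z,t)-F_\theta(z',t)}{\psi(z')-\psi(z)}.
\]
By \eqref{eq:bump}, the denominator lies between $u(z')/2$ and $Au(z')$. The threshold has four properties.
\begin{enumerate}
\item[(G1)] It has the same sign as $\min_XF_\theta(\cdot,t)-\min_{X'}F_\theta(\cdot,t)$.
\item[(G2)] $G_{X,X'}(\theta+\tau v,t)=G_{X,X'}(\theta,t)-\tau$ for all real $\tau$.
\item[(G3)] It is Lipschitz in $t$ with constant $2A/\rho$.
\item[(G4)] If $\theta\in\Theta$ and the sample comes from $P^\theta$, replacing $F_\theta$ by $(1+|\theta|)\wh L$ changes it by at most $8Z(x,\rho,I)/\rho$ for $t\in I$.
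\end{enumerate}
The first two follow from the definition. The third follows from (S) and $d(z,z')\le u(z')/\rho$. The fourth follows from \eqref{eq:incr}.

Set $R=10A$ and
\begin{gather*}
X_0=B(x,\rho),\qquad X_1=B(x,R\rho),\\
X_2=\{z:R\rho\le d(x,z)\le(R+1)\rho\},\qquad X_3=\{z:d(x,z)\ge R^2\rho\}.
\end{gather*}
Suppose that $X_3\ne\emptyset$ and write $G=G_{X_1,X_3}$. For a compact interval $I$ with left endpoint $t_I$ and for $\eta\ge0$, define
\begin{align*}
E^1(\eta)&=\{\theta:|\textstyle\min_{t\in I}G(\theta,t)|\le\eta\},\\
E^2(\eta)&=\{\theta:J_\theta\le\rho,\text{ and some }t\in I\text{ has }\nu_\theta(t)\cap X_0\ne\emptyset\text{ and }G(\theta,t)\ge-\eta\},\\
E_{x,\rho,I}(\eta)&=E^1(\eta)\cup E^2(\eta).
\end{align*}
These sets increase with $\eta$. If $X_3=\emptyset$, put $E_{x,\rho,I}(\eta)=\emptyset$. On $E^1$, a small error can change whether the trajectory comes near $x$ during $I$. On $E^2$, the trajectory has no large jump, yet a distant point is nearly a minimizer at some time.

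\begin{lem}\label{lem:tie}
Assume (S), (M1) and (M2). If $|I|\le\rho^{1+q}$, then for all $a>0$,
\[
\sum_{x\in\N_\rho}\Pi\bigl(E_{x,\rho,I}(a\rho^q)\bigr)\le Ca\,e^{Aa}.
\]
\end{lem}

\begin{proof}
Fix $x$ with $X_3\ne\emptyset$. Put $\eta=a\rho^q$, $E=E_{x,\rho,I}(\eta)$ and $H_x=\{\theta:G(\theta,t_I)<0\}$. By (G1), $\theta\in H_x$ implies $\nu_\theta(t_I)\subset B(x,R^2\rho)$. Each $\theta$ therefore belongs to at most $C$ of the sets $H_x$, $x\in\N_\rho$. It suffices to show that
\begin{equation}\label{eq:goal}
\Pi(E)\le Ca\,e^{Aa}\,\Pi(H_x).
\end{equation}

\emph{Step 1: directions from the annulus.} Let $x_1,\dots,x_n$ be a maximal $\rho$-separated subset of $X_2$, so that $0\le n\le C$. The sets $Y_i=X_2\cap B(x_i,\rho)$ cover $X_2$. Put $G_i=G_{X_0,Y_i}$, and let $v^i$ be the coefficient vector of $\psi_i=\psi_{x_i,\rho}$. We claim that, for all $\theta$, $t$ and $\tau\ge0$,
\begin{equation}\label{eq:mono}
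G(\theta+\tau v^i,t)\le G(\theta,t),\qquad G_i(\theta+\tau v^i,t)\ge G_i(\theta,t)+\frac{\tau}{4A}.
\end{equation}
For $z\in X_1$ and $z'\in X_3$,
\[
\psi_i(z)\le A\{1+(2R+1)^2\}\rho^2\le5AR^2\rho^2\le(R^2-R-1)^2\rho^2\le\psi_i(z'),
\]
which gives the first inequality. For $z\in X_0$ and $z'\in Y_i$,
\[
\psi_i(z)-\psi_i(z')\ge\{(R-1)^2-2A\}\rho^2\ge R^2\rho^2/2,\qquad\psi(z')-\psi(z)\le2AR^2\rho^2,
\]
which gives the second.

\emph{Step 2: averaging over shifts.} Let $\tau_0$ be uniform on $[(a+3A)\rho^q,(a+3A+1)\rho^q]$ and let $\tau_1,\dots,\tau_n$ be uniform on $[0,\rho^q]$, all independent. Put $w=\tau_0v+\sum_{i=1}^n\tau_iv^i$.

If $\theta\in E$, then $\min_IG(\theta,\cdot)\le\eta$; on $E^2$ this follows from (G1). By (G3), $G(\theta,t_I)\le(a+2A)\rho^q$. By (G2) and \eqref{eq:mono}, it follows that $E+w\subset H_x$. The exponent in \eqref{eq:shift} is at most $A(a+3A+1+n)$. Averaging over $w$ gives
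\[
\Pi(E)\le Ce^{Aa}\int_{H_x}P_w(\theta-w\in E)\,\Pi(d\theta).
\]
To obtain \eqref{eq:goal}, it remains to prove that $P_w(\theta-w\in E)\le Ca$ for each fixed $\theta$.

\emph{Step 3: the intersection of $E$ with a line.} Condition on $\tau_1,\dots,\tau_n$. Put $\theta'=\theta-\sum_{i=1}^n\tau_iv^i$ and
\[
g(t)=G(\theta',t),\qquad g_i(t)=G_i(\theta',t),\qquad h(t)=\max_{i\le n}\{g_i(t)-g(t)\},
\]
with $h=-\infty$ if $n=0$. At the point $\theta'+\tau v$, the thresholds are $g-\tau$ and $g_i-\tau$. In particular, $E^1(\eta)$ meets this line in a $\tau$-interval of length $2\eta$.

Divide $I$ into $\lceil1/a\rceil$ closed intervals of equal length. This length is at most $\eta\rho$, so by (G3) the functions $g$ and $g_i$ oscillate by at most $2A\eta$ on each interval. Call an interval \emph{critical} if $|h|\le\eta$ somewhere on it, and let $N$ be the number of critical intervals. The others form at most $N+1$ maximal runs of adjacent intervals. On each run, either $h>\eta$ throughout or $h<-\eta$ throughout.

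Suppose that $\vartheta=\theta'+\tau v\in E^2(\eta)$, and let $t_0$ be a time as in the definition of $E^2$. Since $X_0$ contains a global minimizer at time $t_0$, (G1) gives
\begin{equation}\label{eq:witness}
\tau-\eta\le g(t_0)\le\tau,\qquad g_i(t_0)\le\tau\quad\text{for all }i.
\end{equation}
If $t_0$ lies in a critical interval $I'$, then $\tau\in[\min_{I'}g,\max_{I'}g+\eta]$, an interval of length at most $(2A+1)\eta$.

Otherwise $t_0$ lies in a run $I'$. By \eqref{eq:witness}, $h(t_0)\le\eta$, so $h<0$ on $I'$. Consider the closed sets
\[
T_1=\{t\in I':\nu_\vartheta(t)\cap X_1\ne\emptyset\},\qquad
T_2=\{t\in I':d(x,z)\ge R\rho\text{ for some }z\in\nu_\vartheta(t)\}.
\]
They cover $I'$, and $t_0\in T_1$. Let $t\in T_1$. Then $g(t)\le\tau$ by (G1), and hence $g_i(t)<\tau$ for all $i$. By (G1) again, $\nu_\vartheta(t)$ does not meet $X_2$. Since $J_\vartheta\le\rho$, it is contained in $B(x,(R+1)\rho)$. Therefore $t\notin T_2$.

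The two sets are thus disjoint, and $T_1=I'$ because $I'$ is connected. Consequently $g\le\tau$ on the whole run. Together with \eqref{eq:witness}, this gives
\[
\max_{I'}g\le\tau\le\max_{I'}g+\eta.
\]
The critical intervals and the runs do not depend on $\tau$. Hence $\{\tau:\theta'+\tau v\in E\}$ has Lebesgue measure at most $C\eta(N+1)$, and
\[
P_w(\theta-w\in E\mid\tau_1,\dots,\tau_n)\le Ca(N+1).
\]

\emph{Step 4: the number of critical intervals.} If an interval with left endpoint $t'$ is critical, then $|g_i(t')-g(t')|\le(4A+1)\eta$ for some $i$. By \eqref{eq:mono}, $g_i(t')-g(t')$ decreases in $\tau_i$ at rate at least $1/(4A)$. Conditionally on the other coordinates, the inequality therefore has probability at most $8A(4A+1)a$. Summing over $i$ and over the intervals gives $\E_wN\le\lceil1/a\rceil\min(1,Ca)\le C$. This proves \eqref{eq:goal}.
\end{proof}

\begin{lem}\label{lem:det}
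Let $C_1=R^2+1$, let $\theta\in\Theta$, and suppose that $\Omega$ holds. Let $\mathcal I$ be a cover of $\T$ by compact subintervals of length at most $\rho$, and assume that
\begin{equation}\label{eq:good}
\theta\notin E_{x,\rho,I}\bigl(8Z(x,\rho,I)/\rho\bigr)\quad\text{for all }x\in\N_\rho,\ I\in\mathcal I.
\end{equation}
Then $D_H(\wh\nu,\nu_\theta)\le C_1\rho$. If also $J_\theta\le\rho$, then $D_\infty(\wh\nu,\nu_\theta)\le C_1\rho$.
\end{lem}

\begin{proof}
Take a point $(t,z)$ on either graph, an interval $I\in\mathcal I$ containing $t$, and $x\in\N_\rho$ with $d(x,z)\le\rho$. Every point outside $X_3$ is within $C_1\rho$ of $z$, so we may assume that $X_3\ne\emptyset$. Let $\wh G$ be the version of $G$ built from $(1+|\theta|)\wh L$.

Since $\theta\notin E^1(8Z/\rho)$, (G4) shows that $\min_IG$ and $\inf_I\wh G$ are nonzero and have the same sign. One of them is nonpositive by (G1), so both are negative. Each graph therefore has a point over $I$ that lies outside $X_3$. This proves the bound on $D_H$.

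Now let $J_\theta\le\rho$ and $z\in\nu_\theta(t)$. Since $\theta\notin E^2(8Z/\rho)$, we have $G(\theta,t)<-8Z/\rho$. By (G4), $\wh G$ is negative at the same time $t$. Hence $\wh\nu(t)\notin X_3$, and $d(\wh\nu(t),z)\le C_1\rho$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For $j\ge1$, let $\rho_j=2^{-j}$, and let $\mathcal I_j$ divide $\T$ into $\lceil\rho_j^{-1-q}\rceil$ equal intervals. For $c\in(0,1]$, put $\eta_j=c\rho_j^{1+2q}/j^2$. Lemma~\ref{lem:tie} with $a=c\rho_j^{1+q}/j^2$ gives
\[
\sum_{j\ge1}\sum_{I\in\mathcal I_j}\sum_{x\in\N_{\rho_j}}\Pi\bigl(E_{x,\rho_j,I}(\eta_j)\bigr)\le Cc.
\]
Letting $c$ tend to zero, we see that for $\Pi$-almost every $\theta$ there is $c=c(\theta)>0$ for which $\theta$ avoids all these sets. Fix such a $\theta\in\Theta$.

(a) If $\rho_j\ge\varepsilon_m$, then $j\le C\log m$, so $\rho_j\eta_j\ge C^{-1}c\,r_m^2\log m$. By \eqref{eq:as} and \eqref{eq:bw}, almost surely for large $m$ we have $Z(x,\rho_j,\T)\le Cr_m^2\sqrt{\log m}$ for all these $j$ and all $x\in\N_{\rho_j}$. Thus \eqref{eq:good} eventually holds at all dyadic scales in $[\varepsilon_m,1/2]$.

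Lemma~\ref{lem:det} at the smallest of these scales gives $D_H\le2C_1\varepsilon_m$. At the smallest dyadic scale not below $\max(\varepsilon_m,J_\theta)$, it gives $D_\infty\le2C_1\max(\varepsilon_m,J_\theta)$. If that scale exceeds $1/2$, the last bound is trivial.

(b) Choose $j$ with $C_1\rho_j\le r<2C_1\rho_j$, so that $1\le j\le C\log(2/r)$. Choose $x\in\N_{\rho_j}$ within $\rho_j$ of $\nu_\theta(t)$, and $I\in\mathcal I_j$ containing $t$. Then $z\in X_3$. Since $\theta\notin E^2(\eta_j)$, we have $G(\theta,t)<-\eta_j$. So there is $z_1\in X_1$ with
\[
F_\theta(z,t)-F_\theta(\nu_\theta(t),t)\ge F_\theta(z,t)-F_\theta(z_1,t)\ge\eta_j\{\psi(z)-\psi(z_1)\}\ge\eta_j\rho_j^2/2.
\]
Dividing by $1+|\theta|\le2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Use \eqref{eq:as} with $\kappa=1/(\beta-1)$, and let $r=d(\wh\nu(t),\nu(t))$. The value $m^{-\kappa}$ is below the claimed bound, so assume $r\ge m^{-\kappa}$. Take a dyadic $\rho\in[r,2r)$ and $x\in\N_\rho$ within $\rho$ of $\nu(t)$. By the minimality of $\wh\nu(t)$ and \eqref{eq:incr},
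\[
cr^\beta\le\Delta(\nu(t),t)-\Delta(\wh\nu(t),t)\le7\rho Z(x,\rho,\T)\le14\,rZ(x,\rho,\T).
\]
Divide by $r$ and apply \eqref{eq:as}.
\end{proof}

\subsection{Proof of the Result in Section~\ref{sec:random}}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $\rho_0=r/C_1$. We may assume that $m$ is large, $r\le1$ and $\rho_0^{1+q}\ge r_m$, since otherwise the bound is trivial for large $C$. Let $\mathcal I$ divide $\T$ into $\lceil A/r_m\rceil$ equal intervals. As $s\ge2$, their length is at most $\min(b,r_m)$. By Lemma~\ref{lem:stoch} and \eqref{eq:bw}, there is a constant $C_2$ such that, for all $x$, $\rho$ and $I\in\mathcal I$,
\[
\sup_{\theta\in\Theta}P^\theta\bigl(\Omega,\ 8Z(x,\rho,I)\ge jC_2r_m^2\bigr)\le Ce^{-j^2},\qquad j=0,1,\dots
\]
Fix $\rho\in[\rho_0,1]$ and put $a=C_2r_m^2\rho^{-1-q}$, so that $a\le C_2r_m\le1$. On the event $jC_2r_m^2\le8Z<(j+1)C_2r_m^2$ we have $8Z/\rho\le(j+1)a\rho^q$. Conditioning on $\theta$, and using $\pi\le A\Pi$ and Lemma~\ref{lem:tie}, we get
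\begin{align*}
\sum_{x\in\N_\rho}P\bigl(\Omega,\ \theta\in E_{x,\rho,I}(8Z/\rho)\bigr)
&\le C\sum_{j\ge0}e^{-j^2}\sum_{x\in\N_\rho}\Pi\bigl(E_{x,\rho,I}((j+1)a\rho^q)\bigr)\\
&\le Ca\sum_{j\ge0}(j+1)e^{A(j+1)-j^2}\le Ca.
\end{align*}
Summing over $I\in\mathcal I$, the probability that $\Omega$ holds and \eqref{eq:good} fails at scale $\rho$ is at most $Cr_m\rho^{-1-q}$.

Now sum over the scales $\rho=2^i\rho_0\le1$, $i\ge0$, and add $P(\Omega^c)\le Cr_m$. Outside an event of probability $Cr_mr^{-1-q}$, the event $\Omega$ holds and \eqref{eq:good} holds at all these scales. Lemma~\ref{lem:det} at scale $\rho_0$ gives $D_H\le r$. At the first scale $2^i\rho_0\ge J_\theta$, it gives $D_\infty\le\max(r,2C_1J_\theta)$. If that scale exceeds one, the last bound is trivial.
\end{proof}

\subsection{Proof of the Result in Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
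\emph{Step 1: the spaces.} Say that a perforated square has an \emph{$(a,r)$-field} if at least $a^{-2}/20$ of its holes have radius $r$ and centres in $a\mathbb Z^2\cap[-1/4,1/4]^2$. For (a), take $a=r_m$ and $r=a/3$, and delete all such discs.

To construct $\M_*$, fix a large $j_0$. For $j=j_0,j_0+1,\dots$, consider the discs of radius $2^{-j}/j$ with centres in $2^{-j}\mathbb Z^2\cap[-1/4,1/4]^2$, and delete those that meet no previously deleted disc. The number of candidates in generation $j$ lies between $0.25\cdot4^j$ and $0.26\cdot4^j$. A disc of generation $i<j$ blocks at most $(1+4\cdot2^{j-i}/i)^2\le2+32\cdot4^{j-i}/i^2$ of them. For large $j_0$, the number blocked is thus at most
\[
4^j\Bigl(0.174+8.32\sum_{i\ge j_0}i^{-2}\Bigr)\le0.2\cdot4^j.
\]
So $\M_*$ has a $(2^{-j},2^{-j}/j)$-field for every $j\ge j_0$. For (b), use the field with $a=2^{-j}\in[r_m,2r_m)$.

In both cases, put $h=m^{-1/(2s+1)}$ and $\lambda=h^s=r_m^2$. Then $a^2/4\le\lambda\le a^2$, and $\lambda\le r/10$ for large $m$. For (a) and (b) it suffices to prove the lower bound with the error level $r/4$.

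\emph{Step 2: the base models.} Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. Let $U$ be uniform. Given $U=t$, let $V\in\{-1,1\}^2$ have independent coordinates with means
\[
\mu^0_1(t)=t-\tfrac12,\qquad\mu^0_2(t)=\xi_0+\xi_1t+\lambda\sum_{l\in\mathbb Z}\omega_l\,\chi(t/h-l).
\]
Here $|\xi_0|\le1/2$, $|\xi_1|\le1/10$ and $\omega_l=\pm1$. For large $m$, $|\mu_2^0|\le3/4$ and $\mu^0_2$ is $1/5$-Lipschitz. These models belong to $\mathcal P$, because
\[
L_0(z,t)-L_0(z',t)=\|z\|^2-\|z'\|^2-2\langle\mu^0(t),z-z'\rangle.
\]
We give $\xi_0$, $\xi_1$ and the $\omega_l$ independent uniform priors, independent of the scheme.

Condition on a realization of the scheme in which $\epsilon\le1/20$ and the mean $\zeta(t)$ of $Q_t$ is $1$-Lipschitz. The contaminated mean is $\mu=(1-\epsilon)\mu^0+\epsilon\zeta$. Its first coordinate has difference quotients in $[0.9,1]$ and a range containing $[-1/4,1/4]$. Its second coordinate is $1/4$-Lipschitz.

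The set $\nu(t)$ consists of the points of $\M$ nearest to $\mu(t)$. It is $\{\mu(t)\}$ if $\mu(t)\in\M$. If $\mu(t)$ lies in a hole but not at its centre, it is the radial projection onto the boundary of that hole. Given the other parameters, each centre is hit for at most one value of $\xi_0$. Hence $J=0$ almost surely.

\emph{Step 3: the mean passes close to a centre.} Let $\bar\mu$ be the curve obtained by setting $\omega=0$. For a centre $o=(o_1,o_2)$ of the field, let $t_o$ solve $\mu_1(t_o)=o_1$. This time depends on neither $\xi$ nor $\omega$. Let $N$ be the number of centres of the field with
\begin{equation}\label{eq:near}
|\bar\mu_2(t_o)-o_2|\le\lambda/2.
\end{equation}
Given $\xi_1$, condition \eqref{eq:near} says that $\xi_0$ lies in an interval of length $\lambda/(1-\epsilon)$ whose midpoint has absolute value at most $0.42$. Thus $\E N\ge\lambda a^{-2}/20\ge1/80$.

The grid has at most $1/a$ columns, and their crossing times $t_i$ are at least $a$ apart. Let $B_i$ be the event that $\bar\mu_2(t_i)$ lies within $\lambda/2$ of $a\mathbb Z$. Then $N\le\sum_i1_{B_i}$ and $P(B_i\mid\xi_1)\le C\lambda/a$. For $i\ne i'$, the event $B_i\cap B_{i'}$ requires $\bar\mu_2(t_i)-\bar\mu_2(t_{i'})$ to lie within $\lambda$ of $a\mathbb Z$. This difference depends only on $\xi_1$, and it is uniform on an interval of length at least $0.19a$. Hence $P(B_i\cap B_{i'})\le C(\lambda/a)^2$, and
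\[
\E N^2\le C(\lambda/a^2+\lambda^2/a^4)\le C.
\]
By the Cauchy--Schwarz inequality, $P(N\ge1)\ge(\E N)^2/\E N^2\ge c_0$ for an absolute constant $c_0>0$.

\emph{Step 4: two indistinguishable trajectories.} Condition on $\xi$ with $N\ge1$, and let $o$ be the first centre, in a fixed order, that satisfies \eqref{eq:near}. At most two of the bumps are nonzero at $t_o$, and their values there sum to a number in $[1,2]$. Condition on the signs of all other bumps. Let $\mu^\pm$ and $\nu^\pm$ correspond to giving all the remaining bumps the sign $\pm1$. Each of these two choices has conditional probability at least $1/4$, and
\[
0<\pm\{\mu_2^\pm(t_o)-o_2\}\le2.5\lambda.
\]
In particular, $\nu^+(t_o)=o+(0,r)$. For $|t-t_o|\le r/2$,
\[
\|\mu^-(t)-o\|\le r/2+r/8+2.5\lambda<r,\qquad\mu_2^-(t)-o_2<|t-t_o|/4\le|\mu_1(t)-o_1|/3.
\]
So $\mu^-(t)$ lies in the hole, in a direction from $o$ that makes an angle of more than $\pi/3$ with $(0,1)$. Its projection is at distance at least $r$ from $o+(0,r)$. Therefore $D_H(\nu^+,\nu^-)\ge r/2$.

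The two base means differ by at most $4\lambda$, on a set of times of length at most $3h$. Mixing with a common law does not increase the Kullback--Leibler divergence. The divergence between the two sample distributions $P^\pm$ is therefore at most $Cmh\lambda^2=C$. The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsy} gives $P^+(B^c)+P^-(B)\ge e^{-C}/2$ for every event $B$. The events $\{D_H(\widetilde\nu,\nu^\pm)<r/4\}$ are disjoint, so
\[
P^+\bigl(D_H(\widetilde\nu,\nu^+)\ge r/4\bigr)+P^-\bigl(D_H(\widetilde\nu,\nu^-)\ge r/4\bigr)\ge e^{-C}/2.
\]
After averaging over the priors and the scheme, the event $\{J=0,\ D_H(\widetilde\nu,\nu)\ge r/4\}$ has probability at least $c_0p_0e^{-C}/8$. Some base model attains at least this average. This proves (a) and (b).

\emph{Step 5: the growth exponent.} On $\M_*$, take $\omega=0$ and apply Step~3 with $a=2^{-j}$ and $\lambda=a^2$ for each large $j$. By the reverse Fatou lemma, with probability at least $c_0p_0$ over $\xi$ and the scheme, $J=0$ and $N\ge1$ for infinitely many $j$. By Fubini's theorem, the same bound holds for some fixed $\xi$.

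For such a $j$, let $r=2^{-j}/j$, take $o$ as in \eqref{eq:near}, and let $z$ be the point opposite $\nu(t_o)$ on the boundary of the hole. Then $\|z-\nu(t_o)\|=2r$, while
\[
L(z,t_o)-L(\nu(t_o),t_o)=4r\|\mu(t_o)-o\|\le2j^2r^3.
\]
Letting $j\to\infty$ rules out \eqref{eq:growth} for every $\beta<3$. This proves (c).
\end{proof}

\subsection{Proof of the Result in Section~\ref{sec:ext}}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
Let $C_\Gamma$ be the Lipschitz constant of $\Gamma$, and let $D>D_H(\wh\nu,\nu_\theta)$. The estimated graph has a point within $D$ of the point of the true graph that attains $\Lambda(t_{\min})$. Hence $\Gamma(\wh\nu(\wh t_{\min}))\le\Lambda(t_{\min})+C_\Gamma D+1/m$. The true graph has a point $(t,z)$ within $D$ of $(\wh t_{\min},\wh\nu(\wh t_{\min}))$, and for this point $\Lambda(t)\le\Gamma(z)\le\Lambda(t_{\min})+2C_\Gamma D+1/m$. Therefore
\[
|\wh t_{\min}-t_{\min}|\le D+\{(2C_\Gamma D+1/m)/c_\theta\}^{1/\alpha}.
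\]
Let $D$ decrease to $D_H(\wh\nu,\nu_\theta)$ and apply Theorem~\ref{thm:random}.
\end{proof}

\end{document}
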